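# An exact bundle test of approximate stationarity for non-smooth non-convex minimization

Claude

*Autonomous unpublished manuscript*

We determine what a finite bundle of function values and subgradients, collected in a ball around which a Lipschitz bound $L$ is known, proves about Goldstein stationarity of the centre. If all chord slopes are smaller than $L$, the best valid bound on the stationarity measure has an explicit expression. Function values enter it only through pairs of points whose two linearization errors have opposite signs. For $N\ge2$ elements in dimension $n\ge2$, one convex programme gives this bound within $4L\sqrt{\ln N/(n-1)}$. Improving that accuracy by more than a constant factor is NP-hard, even if only one pairwise linearization error is negative. Accuracy $\kappa L$ is reached by $N^{O(1/\kappa^2)}$ convex programmes, and the order of the exponent is optimal under the gap exponential time hypothesis.

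**Keywords:** non-smooth optimization; bundle methods; Goldstein subdifferential; stopping criteria; computational complexity

**AMS Subject Classifications:** 90C26; 65K05; 90C60

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is locally Lipschitz and is known only through an oracle returning a function value and a subgradient. A method for this problem must decide, from finitely many answers, whether its current point $y$ is approximately stationary.

Fuduli, Gaudioso and Nurminski [1], following [2], split the bundle of answers into a convex and a concave part according to the sign of the linearization errors. Both parts shape their search direction, but the stopping test makes no use of the concave behaviour. Negative errors found close to $y$ are replaced by zero, the concave part is emptied, and the method stops if the remaining nearby subgradients have a short convex combination. We ask what is lost in this way: *what do negative linearization errors prove about stationarity, and how hard is it to extract?*

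The stationarity notion involved is that of Goldstein [3]. The same convex hull test is used in gradient sampling [4] and in methods with complexity guarantees [5,6]. Lower bounds for deterministic methods are obtained by constructing non-stationary functions that agree with a given record of answers [7,8]. The closest works to ours are those of Kornowski [9] and of Ding and Yuan [10], who do so for records of exponential length in which all the values are equal and all the gradients are equal. Interpolation conditions for other function classes are studied in [11,12]. Hardness of stationarity testing is known for piecewise affine functions given by a formula [13,14], whereas our input is the record itself.

We consider $N\ge2$ bundle elements in a ball of $\mathbb R^n$, $n\ge2$, centred at $y$. We assume that a Lipschitz bound $L$ is known around this ball and that it exceeds all chord slopes. Let $\delta^*$ be the supremum of the stationarity measure over all functions compatible with these data. We prove the following.

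- The number $\delta^*$ has an explicit expression. The constructions of [9,10] give sufficient conditions for special records, while this gives a necessary and sufficient one for general records. Only pairs of points that disagree about each other's convex or concave behaviour add anything to the usual test.
- One convex programme gives $\delta^*$ within $4L\sqrt{\ln N/(n-1)}$. For $\kappa\in(0,1)$, at most $N^{64/\kappa^2}$ convex programmes give it within $\kappa L$.
- The first bound is optimal for polynomial-time algorithms, up to a constant factor, unless P = NP. The order of the exponent in the second is optimal under the gap exponential time hypothesis.

The lower bounds need only one negative pairwise linearization error. Without negative errors, the exact test is a convex quadratic programme. With one, it is coNP-hard.

Section 2 introduces the objects of the test and Section 3 states the algorithm. Exactness and accuracy are established in Section 4, and the lower bounds in Section 5. Section 6 contains two examples.

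We write $x^Ty$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. For a compact set $K$ we put $\sigma_K(d)\stackrel{\triangle}{=}\max_{g\in K}g^Td$. If $K$ is also convex, $\mathrm{Nr}(K)$ is its element of least norm.

## 2. The basic approach

Fix the stability centre $y\in\mathbb R^n$, $n\ge2$, and a radius $\epsilon>0$, and let $U\stackrel{\triangle}{=}y+\epsilon\mathbb B$. With $\partial f$ denoting Clarke's subdifferential, the Goldstein $\epsilon$-subdifferential is the compact convex set

$$\partial^G_\epsilon f(y)\stackrel{\triangle}{=}\operatorname{conv}\bigcup_{x\in U}\partial f(x).$$

We are given a number $L>0$ and a bundle

$$B\stackrel{\triangle}{=}\{(x_i,f_i,g_i)\mid i\in I\},\qquad N\stackrel{\triangle}{=}|I|\ge2,$$

subject to the following standing assumptions:

**A1** the points $x_i$ are distinct and belong to $U$;

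**A2** $\|g_i\|\le L$ for all $i$, and $|f_j-f_i|<L\|x_j-x_i\|$ for all $i\ne j$.

Assumption A2 holds whenever $L$ exceeds the Lipschitz constant of the objective around $U$. Elements outside $U$ are discussed in Remark 4.3.

A locally Lipschitz function $f$ is *compatible* if it is $L$-Lipschitz on a neighbourhood of $U$ and satisfies $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for all $i\in I$. We define

$$\delta^*\stackrel{\triangle}{=}\sup\left\{\|\mathrm{Nr}(\partial^G_\epsilon f(y))\|\ \middle|\ f\text{ compatible}\right\}.$$

Thus the data prove approximate stationarity with tolerance $\delta$ if and only if $\delta^*\le\delta$. The usual test is based instead on

$$\delta_0\stackrel{\triangle}{=}\|\mathrm{Nr}(\operatorname{conv}\{g_i\mid i\in I\})\|=\max_{\|w\|\le1}\min_{i\in I}g_i^Tw.$$

We apply the splitting of [1,2] with each bundle point in turn as the centre. Let

$$\ell_i(x)\stackrel{\triangle}{=}f_i+g_i^T(x-x_i),\qquad \alpha_{ij}\stackrel{\triangle}{=}f_j-\ell_i(x_j),$$

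and define the set of *mixed pairs*

$$J\stackrel{\triangle}{=}\{(i,j)\mid \alpha_{ij}>0>\alpha_{ji}\}.$$

In a mixed pair, $x_i$ has a convex behaviour relative to $x_j$, while $x_j$ has a concave behaviour relative to $x_i$. For $p=(i,j)\in J$ we set

$$u_p\stackrel{\triangle}{=}\frac{x_j-x_i}{\|x_j-x_i\|},\qquad s_p\stackrel{\triangle}{=}\frac{f_j-f_i}{\|x_j-x_i\|},\qquad \bar s_p\stackrel{\triangle}{=}\sqrt{L^2-s_p^2}.$$

The chord slope $s_p$ exceeds both $g_i^Tu_p$ and $g_j^Tu_p$. The pair therefore reveals a further subgradient, located somewhere in the cap

$$C_p\stackrel{\triangle}{=}\{h\mid \|h\|\le L,\ h^Tu_p\ge s_p\}.$$

Decomposing $h$ along $u_p$ and its orthogonal complement, we find

$$\sigma_{C_p}(w)=\psi_p(u_p^Tw)\qquad\text{for }\|w\|=1,\tag{2.1}$$

where, for $t\in[-1,1]$,

$$\psi_p(t)\stackrel{\triangle}{=}\max_{\substack{a^2+b^2\le L^2\\ a\ge s_p}}\left\{at+b\sqrt{1-t^2}\right\}=\begin{cases}s_pt+\bar s_p\sqrt{1-t^2}&\text{if }t\le s_p/L,\\ L&\text{otherwise.}\end{cases}\tag{2.2}$$

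The first branch is concave and reaches its maximum $L$ at $t=s_p/L$. Hence $\psi_p$ is concave and non-decreasing. With $\theta_p\stackrel{\triangle}{=}\arccos(s_p/L)$ we also have

$$\psi_p(\cos\theta)=L\cos\big(\max\{0,\theta-\theta_p\}\big),\qquad\theta\in[0,\pi].\tag{2.3}$$

Our test rests on the concave function

$$\Phi(w)\stackrel{\triangle}{=}\min\left\{\min_{i\in I}g_i^Tw,\ \min_{p\in J}\psi_p(u_p^Tw)\right\},\qquad w\in\mathbb B,$$

where a minimum over the empty set is $+\infty$. We shall see that $\delta^*$ is obtained by maximizing $\Phi$ over the unit sphere. Its maximum over the ball,

$$\bar\delta\stackrel{\triangle}{=}\max_{w\in\mathbb B}\Phi(w),$$

is the value of the second-order cone programme

$$\begin{cases}\max\limits_{v,w,t,r}& v\\ & v\le g_i^Tw,& i\in I\\ & v\le s_pt_p+\bar s_pr_p,\quad t_p\le u_p^Tw,\quad t_p^2+r_p^2\le1,& p\in J\\ &\|w\|\le1.\end{cases}\tag{2.4}$$

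Since $\Phi(0)=0$ and $\Phi(w)\le\min_ig_i^Tw$, we have $0\le\bar\delta\le\delta_0$. The accuracy of (2.4) will be measured by

$$\tau\stackrel{\triangle}{=}\sqrt{\frac{\ln N}{n-1}}.$$

## 3. The algorithm

The algorithm receives the bundle, the bound $L$ and an accuracy parameter $\kappa\in(0,1)$. It returns an upper estimate $\hat\delta$ of $\delta^*$. When $\tau$ is small, programme (2.4) suffices. Otherwise the sphere is covered by caps of the ball, and $\Phi$ is maximized on each of them.

**ALGORITHM 3.1 (Stationarity Test)**

(0) Compute the errors $\alpha_{ij}$ and the set $J$. If $J=\emptyset$, set $\hat\delta:=\delta_0$ and STOP.

(1) Set $\rho:=\kappa/(4\tau)$. If $\rho\ge1$, solve (2.4), set $\hat\delta:=\bar\delta$ and STOP.

(2) Set $Z:=\{z\in\mathbb Z^n\mid 0<\|z\|\le\sqrt n/\rho\}$. For each $z\in Z$, compute the maximum $\delta_z$ of $\Phi$ on

$$W_z:=\left\{w\in\mathbb B\ \middle|\ z^Tw\ge\sqrt{1-\rho^2}\,\|z\|\right\}.$$

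(3) Set $\hat\delta:=\max\{0,\max_{z\in Z}\delta_z\}$ and STOP.

Each problem at step 2 is (2.4) with one more linear constraint. In all cases $\hat\delta\le\delta_0$. Consequently, checking $\hat\delta\le\delta$ on the elements in $U$, before the deletions at step 3 of [1, Algorithm 3.1], never delays the termination of that method.

## 4. Exactness and accuracy

We start with an interpolation lemma. It uses McShane's extension formula [15] with a support function in place of the norm. Kornowski [9, Lemma 4.3 and Section 5.1] makes the same construction for a cap $K$, equal values and equal gradients.

**LEMMA 4.1** *Let $K$ be a compact convex set containing all the $g_i$, and suppose that $f_j-f_i<\sigma_K(x_j-x_i)$ for all $i\ne j$. Then there is $F\in C^\infty(\mathbb R^n)$ such that $\nabla F(x)\in K$ for all $x$, and $F=\ell_i$ near $x_i$ for all $i\in I$.*

*Proof* For small $r>0$, the balls $X_i=x_i+r\mathbb B$ satisfy

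$$\ell_j(x)-\ell_i(z)\le\sigma_K(x-z)\qquad\text{for all }z\in X_i,\ x\in X_j.\tag{4.1}$$

For $i\ne j$ this follows by continuity, and for $i=j$ from $g_i\in K$. Put

$$F_0(x)=\min_{i\in I}\min_{z\in X_i}\{\ell_i(z)+\sigma_K(x-z)\}.$$

By (4.1), $F_0=\ell_j$ on $X_j$. Subadditivity of $\sigma_K$ gives $F_0(x+d)\le F_0(x)+\sigma_K(d)$ for all $x$ and $d$.

Let $F$ be the convolution of $F_0$ with an even smooth probability density supported in $(r/2)\mathbb B$. Then $F=\ell_j$ near $x_j$, and $F$ satisfies the same inequality as $F_0$. Hence $\nabla F(x)^Td\le\sigma_K(d)$ for all $d$, that is, $\nabla F(x)\in K$. □

**THEOREM 4.2** *Under A1 and A2,*

$$\delta^*=\max_{h_p\in C_p,\ p\in J}\left\|\mathrm{Nr}\big(\operatorname{conv}\{g_i,h_p\mid i\in I,\ p\in J\}\big)\right\|=\max\left\{0,\ \max_{\|w\|=1}\Phi(w)\right\}.\tag{4.2}$$

*Proof* Let $f$ be compatible and $p=(i,j)\in J$. By Lebourg's mean value theorem [16, Theorem 2.3.7], at some point of the segment $[x_i,x_j]\subset U$ there is a subgradient $h_p$ with $h_p^T(x_j-x_i)=f_j-f_i$. Thus $h_p\in C_p$. The convex set $\partial^G_\epsilon f(y)$ contains all the $g_i$ and all these $h_p$. Therefore $\delta^*$ does not exceed the middle term of (4.2).

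Conversely, choose any $h_p\in C_p$ and let $K_0=\operatorname{conv}\{g_i,h_p\}\subset L\mathbb B$. We claim that

$$f_j-f_i\le\sigma_{K_0}(x_j-x_i)\qquad\text{for all }i\ne j.$$

There are three cases.

- If $\alpha_{ij}\le0$, then $f_j-f_i\le g_i^T(x_j-x_i)$.
- If $\alpha_{ji}\ge0$, then $f_j-f_i\le g_j^T(x_j-x_i)$.
- Otherwise $p=(i,j)\in J$ and $f_j-f_i\le h_p^T(x_j-x_i)$.

For $t\in(0,1)$ let $K_t=(1-t)K_0+tL\mathbb B$. Then $K_0\subset K_t\subset L\mathbb B$ and, by A2,

$$\sigma_{K_t}(x_j-x_i)\ge(1-t)(f_j-f_i)+tL\|x_j-x_i\|>f_j-f_i.$$

Lemma 4.1 provides a compatible $F$ with $\partial^G_\epsilon F(y)\subset K_t$. Hence $\delta^*\ge(1-t)\|\mathrm{Nr}(K_0)\|-tL$, and letting $t\to0$ proves the first equality.

For the second one, write

$$\|\mathrm{Nr}(K_0)\|=\max\left\{0,\ \max_{\|w\|=1}\min\left\{\min_ig_i^Tw,\ \min_ph_p^Tw\right\}\right\}.$$

For fixed $w$, the vectors $h_p$ can be optimized independently of each other, and (2.1) applies. □

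*Remark 4.3* The functions $F$ in the proof are smooth and globally $L$-Lipschitz, so requiring these properties does not change $\delta^*$. Alternatively, $F$ can be modified outside a neighbourhood of $U$, by smooth cut-off functions, so that it is coercive and matches finitely many further elements at distinct points outside $U$. Hence distant elements do not change $\delta^*$ either, nor do the weak semismoothness and the compact level set assumed in [1]. If one has both distant elements and a Lipschitz bound valid as far as those elements, (4.2) remains an upper bound, but we do not claim that it is exact.

**COROLLARY 4.4** *We have $\delta^*\le\bar\delta\le\delta_0$. Moreover:*

(i) *if $J=\emptyset$, then $\delta^*=\delta_0$; this is the case when the bundle comes from a convex, a concave or a quadratic function;*

(ii) *for a fixed bundle, $\delta^*\to\delta_0$ as $L\to\infty$.*

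*Proof* The inequalities and (i) follow from (4.2), noting that $\alpha_{ij}=\alpha_{ji}$ for a quadratic function.

For (ii) we may assume $\delta_0>0$. Since $n\ge2$, there are unit vectors $w$, parallel to no $u_p$, with $\min_ig_i^Tw$ arbitrarily close to $\delta_0$. For each of them, $\psi_p(u_p^Tw)\to\infty$ as $L\to\infty$. □

By (ii), some knowledge of $L$ is indispensable for improving on the usual test. The next corollary describes the exact test at a given tolerance.

**COROLLARY 4.5** *For $0\le\delta<L$, let $P_\delta$ be the open polyhedron of all $w\in\mathbb R^n$ such that*

$$g_i^Tw>\delta\quad(i\in I),\qquad u_p^Tw>\frac{s_p\delta-\bar s_p\sqrt{L^2-\delta^2}}{L^2}\quad(p\in J,\ s_p\ge-\delta).$$

*With the convention $\inf\emptyset=+\infty$, we have $\delta^*\le\delta$ if and only if*

$$\inf_{w\in P_\delta}\|w\|\ge1\qquad\text{or}\qquad\sup_{w\in P_\delta}\|w\|\le1.$$

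*The first alternative is equivalent to $\bar\delta\le\delta$.*

*Proof* By (2.3), $\psi_p(\cos\theta)>\delta$ if and only if $\theta<\theta_p+\arccos(\delta/L)$. For $s_p<-\delta$ the right-hand side exceeds $\pi$ and the condition is void. Otherwise, taking cosines gives the stated inequality. Thus $P_\delta\cap\mathbb B=\{w\in\mathbb B\mid\Phi(w)>\delta\}$.

An open convex set meets $\mathbb B$ exactly when it contains a point of norm less than one. It meets the unit sphere exactly when, in addition, it contains a point of norm greater than one. □

The exact test therefore consists of a minimum norm problem, as in [1], and a *maximum* norm problem. We now bound the effect of omitting the second. The choice of a direction by a union bound over all chords also appears in [9,10].

**LEMMA 4.6** *Let $w\in\mathbb B$ and $\rho=\sqrt{1-\|w\|^2}$. There is a unit vector $w'$ such that*

$$\Phi(w')\ge\Phi(w)-4L\rho\tau.$$

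*Proof* Let $H$ be a subspace of dimension $n-1$ orthogonal to $w$, and let $\Pi$ be the orthogonal projection onto $H$. We first find a unit vector $v\in H$ with

$$a^Tv\ge-2\tau\|\Pi a\|\qquad\text{for all }a\in\{g_i,u_p\mid i\in I,\ p\in J\}.\tag{4.3}$$

If $2\tau\ge1$, any unit vector of $H$ will do. Otherwise take $v$ uniformly distributed on the unit sphere of $H$. We use the bound $\Pr(e^Tv\ge\xi)\le\exp(-(n-1)\xi^2/2)$, valid for unit $e\in H$ and $0\le\xi<1$ [17]. Each inequality in (4.3) then fails with probability at most $N^{-2}$. There are at most $N+N(N-1)/2<N^2$ of them, so a suitable $v$ exists.

The vector $w'=w+\rho v$ has norm one, and $g_i^Tw'\ge g_i^Tw-2L\rho\tau$.

For $p\in J$, write $u_p^Tw=\cos\theta$ and $u_p^Tw'=\cos\theta'$, with $\theta,\theta'\in[0,\pi]$. Since $|u_p^Tw|\le\|u_p-\Pi u_p\|$, we have $\|\Pi u_p\|\le\sin\theta$. Hence (4.3) gives

$$\cos\theta-\cos\theta'\le2\rho\tau\sin\theta.$$

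If $\theta'>\theta$, this forces $\sin\theta>0$, and concavity of the sine on $[0,\pi]$ yields

$$\cos\theta-\cos\theta'=\int_\theta^{\theta'}\sin t\,dt\ge\tfrac12(\theta'-\theta)\sin\theta.$$

So $\theta'\le\theta+4\rho\tau$ in all cases. The right-hand side of (2.3) is non-increasing and $L$-Lipschitz in $\theta$, and the lemma follows. □

**LEMMA 4.7** *For $q\ge1$, at most $(7q)^k$ vectors $z\in\mathbb Z^k$ satisfy $\|z\|\le q\sqrt k$.*

*Proof* The unit cubes centred at these vectors have disjoint interiors and lie in a ball of radius $\frac32q\sqrt k$. Its volume is at most $(\frac32q\sqrt{2\pi e})^k\le(7q)^k$. □

**THEOREM 4.8** *Under A1 and A2, the following hold:*

(i) $\bar\delta-4L\tau\le\delta^*\le\bar\delta$;

(ii) *$\delta^*=\bar\delta$ if some $v\ne0$ satisfies $g_i^Tv\ge0$ and $u_p^Tv\ge0$ for all $i\in I$ and $p\in J$, and in particular if $n\ge2N$;*

(iii) *if $s\in[0,L)$ and $s_p\le s$ for all $p\in J$, then*

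$$\bar\delta\ge\delta_0\sqrt{\frac{L^2-s^2}{L^2+2s\delta_0+\delta_0^2}}.$$

*Proof* (i) Apply Lemma 4.6 to a maximizer of $\Phi$ on $\mathbb B$, and use (4.2).

(ii) Each $\psi_p$ is non-decreasing, so a maximizer can be moved along $v$ to the sphere without decreasing $\Phi$. The vectors $g_i$ and $u_p$ span a subspace of dimension at most $2N-1$, which gives the particular case.

(iii) Let $t\in(0,1]$ be the square root in the statement, and let $w_0\in\mathbb B$ satisfy $\min_ig_i^Tw_0=\delta_0$. The point $(a,b)=(s,\sqrt{L^2-s^2})$ is feasible in (2.2), whence

$$\psi_p(tu_p^Tw_0)\ge\psi_p(-t)\ge-st+\sqrt{L^2-s^2}\sqrt{1-t^2}=t\delta_0.$$

Thus $\Phi(tw_0)\ge t\delta_0$. □

*Remark 4.9* If no chord slope exceeds $L/2$, then (i) and (iii) give $\delta_0\le2\delta^*+8L\tau$. In this case, ignoring the concave behaviour costs at most a factor two and an additive term of order $L\tau$. Section 6 shows that an additive term is unavoidable.

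**THEOREM 4.10** *Under A1 and A2, Algorithm 3.1 solves at most $N^{64/\kappa^2}$ convex programmes and returns $\hat\delta$ such that*

$$\delta^*\le\hat\delta\le\delta^*+\kappa L.$$

*Proof* Termination at step 0 or step 1 is covered by Corollary 4.4(i) and Theorem 4.8(i). Assume therefore that $\rho<1$.

We show that the sets $W_z$ cover the unit sphere. Let $\|w\|=1$ and $R=\sqrt n/(2\rho)$, and let $z$ be an integer vector nearest to $Rw$. Then $\|z-Rw\|\le\rho R$, so $z\in Z$. Squaring this inequality gives

$$2Rz^Tw\ge\|z\|^2+(1-\rho^2)R^2\ge2R\sqrt{1-\rho^2}\,\|z\|,$$

that is, $w\in W_z$. By (4.2), $\hat\delta\ge\delta^*$.

Every $w\in W_z$ satisfies $1-\|w\|^2\le\rho^2$. Lemma 4.6 then gives $\delta_z\le\delta^*+4L\rho\tau=\delta^*+\kappa L$.

Finally, by Lemma 4.7,

$$\ln|Z|\le n\ln\frac7\rho\le\frac{2n}{\rho^2}=\frac{32n}{n-1}\,\frac{\ln N}{\kappa^2}\le\frac{64\ln N}{\kappa^2}.\qquad□$$

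*Remark 4.11* The concave function $\Phi$ is bounded by $L$ in absolute value, and each $W_z$ contains a known ball of radius $\rho^2/4$. For rational data, the ellipsoid method [18] therefore solves each programme to any prescribed number of digits in polynomial time. Hence, for fixed $\kappa$, accuracy $\kappa L$ is reached in time $S^{O(1/\kappa^2)}$, where $S$ is the bit size of the input.

## 5. Hardness of computing the exact bound

In this section we show that the bounds of Theorems 4.8(i) and 4.10 have the right order. It is classical that maximizing the norm over a polytope is NP-hard [19]. We have to realize that problem by a bundle with one negative error, and to obtain a gap of order $L\tau$.

Let $A\subset\mathbb R^{n-1}$ be a finite set containing the origin. Take $s\in[0,1)$ and $\beta>0$ such that $\beta^2+\|a\|^2\le1$ for all $a\in A$. Take also $t\in(0,1]$ such that $4t\le\|a\|^2$ for all non-zero $a\in A$. With $y=0$ and $\epsilon=1$, let $B(A,\beta,s)$ be the bundle consisting of the elements

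$$x_a=(0,a),\qquad f_a=\tfrac12\|a\|^2,\qquad g_a=(\beta,a),\qquad a\in A,$$

and of one more element,

$$x_*=(-t,0),\qquad f_*=st,\qquad g_*=(\beta,0).$$

All elements but the last come from a convex quadratic function. We put

$$r(A)\stackrel{\triangle}{=}\min_{\|v\|=1}\sigma_A(v)\ge0.$$

**LEMMA 5.1** *For $L\ge1$, the bundle $B(A,\beta,s)$ satisfies A1 and A2, and exactly one of its errors $\alpha_{ij}$ is negative. With $r=r(A)$ and $\bar s=\sqrt{L^2-s^2}$,*

$$\delta_0=\beta,\qquad\bar\delta=\frac{\beta\bar s}{\sqrt{(\beta+s)^2+\bar s^2}},\qquad\delta^*=\frac{\max\{0,\beta\bar s-rs\}}{\sqrt{(\beta+s)^2+(r+\bar s)^2}}.\tag{5.1}$$

*Proof* Assumption A1 and the bound on the subgradients are immediate. Since $\|a\|<1$ on $A$, for $a\ne a'$ we have

$$|f_a-f_{a'}|=\tfrac12|(a+a')^T(a-a')|<\|a-a'\|.$$

Also $|f_a-f_*|\le\max\{\frac12\|a\|^2,st\}<\|x_a-x_*\|$. Thus A2 holds. The errors are

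$$\alpha_{aa'}=\tfrac12\|a-a'\|^2,\qquad\alpha_{a*}=\tfrac12\|a\|^2+(s+\beta)t,\qquad\alpha_{*a}=\tfrac12\|a\|^2-(s+\beta)t.$$

Only $\alpha_{*0}$ is negative. The only mixed pair is $p=(0,*)$, with $u_p=(-1,0)$ and $s_p=s$. Clearly $\delta_0=\beta$.

Write a unit vector as $w=(\cos\theta,-v\sin\theta)$, with $\|v\|=1$ and $\theta\in[0,\pi]$. For $\theta\ge\pi/2$ we have $\Phi(w)\le0$. For $\theta\le\pi/2$, the maximum of $\Phi(w)$ over $v$ is

$$\min\{\beta\cos\theta-r\sin\theta,\ \bar s\sin\theta-s\cos\theta\}.$$

The first term decreases with $\theta$ and the second increases. They agree when $\tan\theta=(\beta+s)/(r+\bar s)$, and (4.2) gives the formula for $\delta^*$.

Theorem 4.8(iii) shows that $\bar\delta$ is at least the stated value. Replacing $A$ by $\{0\}$ does not decrease $\Phi$. For that smaller bundle $r=0$, and $\bar\delta=\delta^*$ by Theorem 4.8(ii). This gives the reverse inequality. □

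We reduce from the following problem, in which $\gamma\in(0,1)$ is a fixed rational number.

*Gap-3SAT$(\gamma)$.* Given $m$ clauses, each on three distinct Boolean variables, distinguish the *satisfiable case* from the *gap case*, in which every assignment violates at least $\gamma m$ clauses.

This problem is NP-hard for every $\gamma<1/8$ [20]. The *gap exponential time hypothesis* [21,22] is the conjecture that, for some $\gamma,\zeta>0$, it cannot be solved in time $O(2^{\zeta m})$.

We put $\nu\stackrel{\triangle}{=}\gamma^2/1000$. The next lemma encodes a clause by a quadratic expression with one auxiliary variable, in the manner of [23].

**LEMMA 5.2** *From an instance of Gap-3SAT$(\gamma)$ one can compute in polynomial time a dimension $d\in[m,5m]$, a box $X=\prod_{l=1}^d[-\omega_l,\omega_l]$ with positive integers $\omega_l$, a rational symmetric matrix $M$ with eigenvalues in $[\frac12,1]$ and a rational number $R\in[\frac12\sqrt d,5\sqrt d]$ such that*

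$$\max_{x\in X}\|Mx\|\ \begin{cases}\ge R&\text{in the satisfiable case,}\\ \le(1-2\nu)R&\text{in the gap case.}\end{cases}$$

*Proof* Introduce a sign for each variable that occurs, a sign $\chi_C$ for each clause $C$, and one more sign $\chi_0$. They form a vector $\chi\in\{-1,1\}^d$, with $m\le d\le5m$. Let $S_C$ be the sum of the three literals of $C$, where true is $1$ and false is $-1$. Define the $m\times d$ matrix $G$ by

$$(G\chi)_C=S_C-\chi_0-\chi_C.$$

Since $\|G\chi\|=\|G(-\chi)\|$, in minimizing this norm we may take $\chi_0=1$. The minimum of $(S_C-1-\chi_C)^2$ over $\chi_C$ is $1$ if $C$ is satisfied and $9$ otherwise. Hence $\min_\chi\|G\chi\|^2$ equals $m$ in the satisfiable case, and is at least $m+8\gamma m$ in the gap case.

Let $n_l\ge1$ be the number of non-zero entries in column $l$ of $G$. Put $\omega_l=\lceil\sqrt{n_l}\rceil$ and $\Omega=\operatorname{diag}(\omega_l)$. Each row of $G$ has five non-zero entries, all equal to $\pm1$. It follows that $T=\sum_l\omega_l^2$ lies in $[5m,20m]$. By the Cauchy–Schwarz inequality, the eigenvalues of $H=\Omega^{-1}G^TG\Omega^{-1}$ lie in $[0,5]$.

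Let $\eta=\gamma/50$ and $M=\mathrm{Id}-\eta H$. The maximum of $\|Mx\|$ on $X$ is attained at a vertex $x=\Omega\chi$, where

$$\|Mx\|^2=T-2\eta\|G\chi\|^2+\eta^2\|Hx\|^2,\qquad0\le\eta^2\|Hx\|^2\le500\eta^2m=10\eta\gamma m.$$

Put $V=T-2\eta m\in[4m,20m]$. The maximum of $\|Mx\|^2$ is at least $V$ in the satisfiable case. In the gap case it is at most

$$V-6\eta\gamma m\le(1-6\nu)V\le(1-3\nu)^2V.$$

Any rational $R\in[(1-\nu)\sqrt V,\sqrt V]$ has the required properties. □

Using the facet normals of $X$ directly would give a gap of order $1/\sqrt n$. To gain the factor $\sqrt{\ln N}$, we replace $X$ by a slightly larger polytope whose facets are all far from the origin. Covering directions block by block is a device from the approximation of radii of convex bodies [24].

**LEMMA 5.3** *Let $X$ be as in Lemma 5.2, and let $q\ge2$ and $b\in[1,d]$ be integers. In time polynomial in $d$ and $(7q)^b$, one can construct a set $E\subset\mathbb Q^d$ such that:*

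(i) *$0\in E$, $|E|\le d(7q)^{2b}$, and $\|e\|\le q/\sqrt b$ for all $e\in E$;*

(ii) *the polyhedron $Q=\{x\mid\sigma_E(x)\le1\}$ satisfies $X\subset Q\subset X+\frac{\sqrt d}{q-1}\mathbb B$.*

*Proof* Partition the coordinates into blocks of sizes between $b$ and $2b$. For each block, of size $k$ say, put into $E$ the vectors

$$\frac{z}{\sigma_X(z)+k},$$

where $z$ ranges over the integer vectors supported in the block with $\|z\|\le q\sqrt k$. These can be listed one coordinate at a time. Property (i) follows from the definition and Lemma 4.7, and the inclusion $X\subset Q$ is clear.

Let $x\in Q$ and let $\bar x$ be its projection onto $X$. Fix a block of size $k$, and let $h$ agree with $x-\bar x$ on the block and vanish elsewhere. If $h\ne0$, obtain $z$ by rounding each coordinate of $q\sqrt k\,h/\|h\|$ towards zero. Then

$$\|z\|\le q\sqrt k,\qquad z^Th\ge(q-1)\sqrt k\,\|h\|.$$

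Whenever $z_l\ne0$, we have $\bar x_l=\omega_l\operatorname{sign}z_l$. Hence $z^T\bar x=\sigma_X(z)$, and $x\in Q$ gives

$$z^Th=z^Tx-\sigma_X(z)\le k.$$

Therefore $\|h\|^2\le k/(q-1)^2$. Summing over the blocks proves (ii). □

**LEMMA 5.4** *Let $q=\lceil1+2/\nu\rceil$ and $c_1=\nu/(200q)$. Given an instance of Gap-3SAT$(\gamma)$, with $d$ as in Lemma 5.2, and an integer $b\in[1,d]$, one can construct, in time polynomial in $d$ and $(7q)^b$, a rational bundle with $n=d+1$ and $N\le2d(7q)^{2b}$. It satisfies A1 and A2 with $L=1$, has exactly one negative error, and*

$$\delta^*\ge c_1\sqrt{b/d}\ \text{ in the satisfiable case},\qquad\delta^*=0\ \text{ in the gap case.}$$

*Proof* With the objects of Lemmas 5.2 and 5.3, put

$$\lambda=\frac{\lfloor\sqrt b\rfloor}{4q},\qquad A=\lambda M^{-1}E,\qquad\beta=\frac{3\lambda}{4(1-\nu)R}.$$

Then $\|a\|\le\frac12$ on $A$, and

$$\frac3{160q}\sqrt{\frac bd}\le\beta\le\frac12.$$

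We take the bundle $B(A,\beta,\frac35)$, with $t=\frac14\min_{a\ne0}\|a\|^2$. Here $\bar s=\frac45$, so the numerator of $\delta^*$ in (5.1) is $\frac15\max\{0,4\beta-3r\}$. Since $r\le\frac12$, the denominator is less than $2$.

The set $\{v\mid\sigma_A(v)\le1\}$ equals $\lambda^{-1}MQ$, and the largest norm of its points is $1/r$. Thus

$$\frac\lambda r=\max_{x\in Q}\|Mx\|.$$

In the gap case this maximum is at most $(1-2\nu)R+\sqrt d/(q-1)\le(1-\nu)R$. Then $3r\ge4\beta$ and $\delta^*=0$.

In the satisfiable case it is at least $R$. Then $3r\le4(1-\nu)\beta$, and

$$\delta^*\ge\tfrac25\nu\beta\ge c_1\sqrt{b/d}.\qquad□$$

**THEOREM 5.5** *The following statements hold for rational bundles that satisfy A1 and A2 and have exactly one negative error $\alpha_{ij}$.*

(i) *There is an absolute constant $c>0$ such that it is NP-hard to distinguish $\delta^*\ge cL\tau$ from $\delta^*=0$. In particular, it is coNP-hard to decide whether the data imply $0\in\partial_\epsilon^Gf(y)$.*

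(ii) *Assume the gap exponential time hypothesis. There are $c',\kappa_0>0$ such that, for each fixed rational $\kappa\in(0,\kappa_0]$, no algorithm computes $\delta^*$ within $\kappa L$ in time $O(S^{c'/\kappa^2})$, where $S$ is the bit size of the input.*

*Proof* (i) Apply Lemma 5.4 with $\gamma=1/10$ and $b=\lceil\ln d\rceil$. The construction takes polynomial time, and $\ln N\le(2+2\ln(7q))\,b$. Since $d=n-1$, we have $c_1\sqrt{b/d}\ge c\tau$ with $c=c_1/\sqrt{2+2\ln(7q)}$.

(ii) Take $\gamma$ and $\zeta$ from the hypothesis. For $\kappa\le c_1/3$, apply Lemma 5.4 with $b=\lceil9\kappa^2d/c_1^2\rceil\le d$. Either $\delta^*\ge3\kappa$ or $\delta^*=0$, so an estimate within $\kappa$ distinguishes the two cases.

Since $d\le5m$, both $S$ and the construction time are at most $2^{c_2\kappa^2m}$ times a polynomial in $m$, with $c_2$ independent of $\kappa$. Choose $c'=\zeta/(2c_2)$, and $\kappa_0\le c_1/3$ with $c_2\kappa_0^2\le\zeta/2$. An algorithm as in the statement would then solve Gap-3SAT$(\gamma)$ in time $2^{\zeta m/2}$ times a polynomial in $m$, contrary to the hypothesis. □

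## 6. Numerical examples

The values in this section are evaluations of (5.1), not results of computational experiments.

In the first example, $A$ consists of the origin and the vectors $\pm\frac12e_l$, where $e_1,\dots,e_{n-1}$ are the coordinate vectors. Then $N=2n$ and $r(A)=1/(2\sqrt{n-1})$. We take $s=\frac35$ and $\beta=\frac34r(A)$.

Table 1. The three bounds for the first example.

| $n$ | $N$ | $\delta_0$ | $\bar\delta$ ($L=1$) | $\delta^*$ ($L=1$) | $\delta^*$ ($L=2$) |
|---|---|---|---|---|---|
| 2 | 4 | 0.375 | 0.238 | 0 | 0.160 |
| 5 | 10 | 0.188 | 0.134 | 0 | 0.090 |
| 10 | 20 | 0.125 | 0.093 | 0 | 0.063 |
| 50 | 100 | 0.054 | 0.041 | 0 | 0.028 |

With the tolerance $\delta=10^{-4}$ used in [1], the usual test fails on all these bundles by more than two orders of magnitude. For $L=1$, the single concave element nevertheless proves that $0\in\partial^G_\epsilon f(y)$. Since $\bar\delta>0$, it is the maximum norm alternative of Corollary 4.5 that holds. The last column shows how the conclusion weakens when the Lipschitz bound is doubled.

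The second example concerns storage. By Carathéodory's theorem, a bundle that passes the usual test contains at most $n+1$ elements that already pass it. No bound of this kind holds for the exact test.

Let $n=3$, and let $A$ consist of the origin and the vertices of a regular $k$-gon of circumradius $\frac12$ centred there. Take $L=1$, $s=\frac35$ and $\beta=\frac34r(A)$, so that $\delta^*=0$. Deleting a vertex decreases $r(A)$, which makes $\delta^*$ positive by (5.1). Deleting either element of the mixed pair leaves $J=\emptyset$, and then $\delta^*=\delta_0=\beta>0$. Thus all $k+2$ elements are needed to prove $0\in\partial^G_\epsilon f(y)$, however large $k$ is.
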